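\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathbb V}
\newcommand{\Cp}{\mathfrak C_+}
\newcommand{\Sb}{\boldsymbol\Sigma}
\newcommand{\tb}{\boldsymbol\theta}
\newcommand{\Qb}{\mathbf Q}
\newcommand{\Db}{\mathbf D}
\newcommand{\Ab}{\mathbf A}
\newcommand{\kb}{\mathbf k}
\newcommand{\pb}{\mathbf p}
\newcommand{\qb}{\mathbf q}
\newcommand{\zb}{\mathbf z}
\newcommand{\zero}{\mathbf 0}
\newcommand{\dd}{\mathrm d}
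\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{M$^2$-Spectral Estimation: The Optimal Degree of Rational Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the least complexity of a rational solution to the multidimensional and multivariate (M$^2$) covariance extension problem. The data are the covariances, up to lag $n$ in each direction, of a stationary field on $\Z^d$ with $m$ channels. For $d\le2$ the worst-case McMillan degree in each variable is exactly $2mn$, the degree of the maximum entropy spectrum. For $d\ge3$ that spectrum may fail to exist, and the $\tau$-divergence solution that replaces it has degree of order $dm^2n$. We prove that for every $d\ge2$ the optimal degree lies between $\frac14m^{2/d}n$ and $21m^{2/d}n$, so that it is sublinear in $m$ from dimension three on. The upper bound is attained by an estimator that depends smoothly on the data and describes the field as one scalar factor plus white noise. We also show that for $d\ge2$ the least dimension of a noncausal state-space model is, for almost all data, within a factor of four of the square root of the number of real data.
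\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the complexity of rational spectra that match finitely many covariances of a stationary random field. The field is indexed by $\Z^d$ and has $m$ components, a setting called M$^2$ in \cite{ZFKZ}. Rational spectra are wanted because they describe finite-dimensional systems. The basic question, which goes back to Kalman \cite{Ka}, is how small such a system can be made.

For $d=1$ the question is well understood. Covariances up to lag $n$ are matched by the maximum entropy spectrum, whose McMillan degree is at most $2mn$. In the scalar case all solutions within this bound have been parametrized \cite{G87,BLGM}, they can be computed by convex optimization \cite{BGL}, and the bound is needed on an open set of data \cite{BL}.

Much less is known in several dimensions. The maximum entropy solution is still a rational density for $d=2$ \cite{LM82,G06}, although it has a stable autoregressive factor only under special conditions \cite{GW}. For $d\ge3$ it may acquire a singular part \cite{LM82,KLR,RKL}. Zhu, Ferrante, Karlsson, and Zorzi \cite{ZFKZ} removed this obstruction by minimizing a $\tau$-divergence with $\tau=1-1/\nu$. For an integer $\nu\ge md/2+1$ and a white prior, their solution is $Q^{-\nu}$, where $Q$ is a matrix trigonometric polynomial of degree $n$. Its McMillan degree in each variable is generically $2\nu mn$, which exceeds $dm^2n$. For scalar fields, related solutions with $\nu\ge d/2+1$ are given in \cite{ZZ}. We know of no better published upper bound for $d\ge3$, and of no matching lower bound.

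These results suggest that $2mn$ is an ideal that becomes harder to approach as $d$ grows. We show that the truth is different: for all $d\ge2$, the optimal degree is $m^{2/d}n$ up to absolute constants. Maximum entropy has exactly the optimal degree when $d\le2$. When $d\ge3$ and $m$ is large, a far smaller degree suffices for all data. It is achieved by a spectrum of the form $bb^*/|a|^2+\sigma I$, with $a$ a scalar polynomial and $b$ a vector polynomial, whose coefficients are smooth functions of the data. We also take up the realization question raised at the end of \cite{ZFKZ}, and determine the least state dimension up to absolute constants.

The proofs use several known ideas. By Carath\'eodory's theorem, $L$ real data are matched by $L$ spectral lines \cite{LM83,Zh}. Giving each line its own kernel, as is done for mixtures \cite{dD}, would produce a degree of order $L$. We let all lines share one denominator of degree $O(L^{1/d})$, which resonates on a small closed surface around each line. This exploits the instability of real integrability exponents under perturbation, a phenomenon found by Varchenko \cite{Va}. The lower bound rests on the coarray principle of array processing \cite{HK} and, for $d=2$, on a determinant identity of Chambers type \cite{Ch}. The state-space construction uses the two-sided linearization of Boralevi et al.\ \cite{BDDHP}.

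Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:problem} states the problem and the results. The estimator is constructed in Section~\ref{sec:upper}, and its degree is shown to be optimal in Section~\ref{sec:lower}. Section~\ref{sec:state} treats the state dimension, and Section~\ref{sec:conclusions} concludes. Three auxiliary facts are proved in the appendix.

\section{Background}\label{sec:background}

We identify $\tb\in\T^d:=(\R/2\pi\Z)^d$ with the point $\zb=(e^{i\theta_1},\dots,e^{i\theta_d})$, and write $\mu$ for the normalized Lebesgue measure. Let $\Lambda\subset\Z^d$ be finite, with $\zero\in\Lambda=-\Lambda$. The families $\Sb=\{\Sigma_\kb\}_{\kb\in\Lambda}$ of complex $m\times m$ matrices with $\Sigma_{-\kb}=\Sigma_\kb^*$ form a real vector space $\V$ of dimension
\[
L:=m^2|\Lambda|,
\]
with inner product $\ip{\Qb}{\Sb}=\sum_\kb\tr(Q_\kb\Sigma_\kb^*)$. The covariances of a field with spectral measure $M\ge0$ are
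\[
\Gamma(\dd M):=\Big\{\int_{\T^d}\zb^\kb\,\dd M\Big\}_{\kb\in\Lambda}\in\V .
\]
We call $M$ a \emph{solution} for $\Sb$ if $\Gamma(\dd M)=\Sb$. We use the same word for a density $\Phi$ when $\dd M=\Phi\,\dd\mu$, and then write $\Gamma(\Phi)$.

Each $\Qb\in\V$ defines a Hermitian trigonometric polynomial $Q=\sum_\kb Q_\kb\zb^{-\kb}$, and $\ip{\Qb}{\Gamma(\dd M)}=\tr\int Q\,\dd M$. The data are taken from the open convex cone
\[
\Cp:=\{\Sb\in\V:\ \ip{\Qb}{\Sb}>0\text{ whenever }\Qb\ne0\text{ and }Q\ge0\text{ on }\T^d\}.
\]
This cone contains $\Gamma(\dd M)$ whenever the absolutely continuous part of $M\ge0$ is positive definite almost everywhere. In particular, it contains all data that have a coercive solution, that is, one bounded below by a positive multiple of $I$.

A \emph{rational spectral density} is a matrix of rational functions of $\zb$ whose denominators have no zeros on $\T^d$ and which is positive semidefinite there. For a rational matrix $\Phi$, let $\deg_l\Phi$ be the McMillan degree of $z_l\mapsto\Phi(\zb)$ for generic values of the other variables, poles at infinity included, and put
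\[
\deg\Phi:=\max_{1\le l\le d}\deg_l\Phi .
\]
We use the standard properties of the McMillan degree. It is subadditive under sums and products, and it is unchanged by inversion and by $W\mapsto W^*$, where $W^*$ is the rational matrix equal to the adjoint of $W$ on $\T^d$. It does not increase on passing to a submatrix. For a polynomial column $b$ and a scalar polynomial $a$, the number $\deg_l(b/a)$ is at most the larger of their degrees in $z_l$, with equality for a scalar fraction in lowest terms.

\section{Problem formulation}\label{sec:problem}

Unless stated otherwise, $\Lambda=\{-n,\dots,n\}^d$ with $n\ge1$, so that $L=m^2(2n+1)^d$. We want to know the smallest degree that suffices for all data,
\[
\Delta(m,n,d):=\sup_{\Sb\in\Cp}\ \inf\{\deg\Phi:\ \Phi\text{ a rational spectral density},\ \Gamma(\Phi)=\Sb\}.
\]

\begin{theorem}\label{thm:degree}
If $d\le2$, then $\Delta(m,n,d)=2mn$. For all $d\ge2$ and $m,n\ge1$,
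\begin{equation}\label{eq:main}
\tfrac14\,m^{2/d}\,n\ \le\ \Delta(m,n,d)\ \le\ 21\,m^{2/d}\,n .
\end{equation}
The upper bounds are attained by coercive densities. The lower bounds hold on nonempty open sets of data, and already for the single entry $\Phi_{11}$.
\end{theorem}

The upper bound in \eqref{eq:main} comes from a more precise statement, in which only the number of data matters.

\begin{theorem}\label{thm:estimator}
Let $d\ge2$, let $\Lambda$ be any index set as in Section~\ref{sec:background}, and let $D_1,\dots,D_d$ be positive integers with $D_1\cdots D_d\ge2L$. To each $\Sb\in\Cp$ one can assign a number $\sigma>0$, a scalar polynomial $a$ without zeros on $\T^d$, and a $\C^m$-valued polynomial $b$, both of degree at most $2D_l$ in $z_l$, such that
\begin{equation}\label{eq:onefactor}
\Phi=\frac{b\,b^*}{|a|^2}+\sigma I
\end{equation}
is a solution for $\Sb$, and such that $\sigma$ and the coefficients of $a$ and $b$ are $C^\infty$ functions on $\Cp$. In particular $\deg_l\Phi\le4D_l$. The same holds with $\sigma\equiv0$.
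\end{theorem}

The choice $D_l=\lceil(2L)^{1/d}\rceil$ gives $\deg\Phi\le4(3\sqrt2\,m^{2/d}n+1)\le21m^{2/d}n$. No spectral factorization is needed to realize \eqref{eq:onefactor}. With $\zb$ acting as the shifts, it is the spectrum of the output $y$ of the system
\[
a(\zb)x=e,\qquad y=b(\zb)x+\sqrt\sigma\,w,
\]
where $x$ is scalar and $e,w$ are uncorrelated normalized white noises. As in Whittle's model \cite{Wh}, the autoregression need not be causal.

In several variables the McMillan degrees do not determine the size of a state-space model, so we treat the latter separately. A \emph{model of dimension $s$} is a Roesser model \cite{Ro} in descriptor form,
\begin{equation}\label{eq:roesser}
W(\zb)=C\big(EZ(\zb)-F\big)^{-1}G+H,\qquad Z(\zb)=\diag(z_1I_{s_1},\dots,z_dI_{s_d}),
\end{equation}
where $s=\sum_ls_l$ and $EZ(\zb)-F$ is invertible on $\T^d$. It has $m$ outputs and any number of inputs. It \emph{matches} $\Sb$ if $\Gamma(WW^*)=\Sb$.

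\begin{theorem}\label{thm:state}
Let $d\ge2$. Every $\Sb\in\Cp$ is matched by a model of dimension at most $4\sqrt L$. The data matched by models of dimension at most $\frac14\sqrt L$ form a set of Lebesgue measure zero.
\end{theorem}

\section{A one-factor solution: existence and smoothness}\label{sec:upper}

We prove Theorem~\ref{thm:estimator} in three steps. We represent the data by few spectral lines, replace the lines by resonances of one denominator, and then remove the resulting error.

\subsection{Sparse line spectra}

For $\Db=(D_1,\dots,D_d)$, let $\mathcal P_\Db$ be the space of polynomials of degree less than $D_l$ in $z_l$. A finite set $X\subset\T^d$ is \emph{$\Db$-interpolating} if the evaluation map $\mathcal P_\Db\to\C^X$ is onto. If such a set has fewer than $D_1\cdots D_d$ points, some nonzero element of $\mathcal P_\Db$ vanishes on it. The set then remains $\Db$-interpolating when we add any point outside the zero set of that element, which is closed and nowhere dense in $\T^d$. We call this a \emph{generic extension}.

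\begin{lemma}\label{lem:R}
Let $X=\{\tb_j\}_{j\in J}$ be nonempty and $\Db$-interpolating. There are $\ell_j\in\mathcal P_\Db$ with $\ell_j(\tb_{j'})=\delta_{jj'}$, and a trigonometric polynomial $R\ge0$ of degree at most $D_l$ in $\theta_l$, whose zero set is $X$ and whose Hessian is positive definite on $X$.
\end{lemma}

\begin{proof}
Take any Lagrange polynomials $\ell_j$ and replace one of them by $1$ minus the sum of the others. They are still Lagrange polynomials, and now have no common zero. Then $R=\sum_j|\ell_j(\zb)|^2\|\zb-e^{i\tb_j}\|^2$ vanishes exactly on $X$. Near $\tb_j$ its $j$th term is $(1+o(1))\|\tb-\tb_j\|^2$, and the other terms are nonnegative.
\end{proof}

For the rest of this section $\Db$ is as in Theorem~\ref{thm:estimator}.

\begin{lemma}\label{lem:sparse}
There are points $\tb_j\in\T^d$, unit vectors $v_j\in\C^m$, and smooth functions $s_j:\Cp\to[0,\infty)$, $j\ge1$, with the following properties, where $\Ab_j:=\Gamma(v_jv_j^*\delta_{\tb_j})$.
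\begin{enumerate}
\item[(a)] The $\tb_j$ are distinct, and any $2L$ or fewer of them form a $\Db$-interpolating set.
\item[(b)] $\Ab_1,\dots,\Ab_L$ is a basis of $\V$, and $s_1,\dots,s_L$ are positive everywhere.
\item[(c)] Each point of $\Cp$ has a neighborhood on which all but at most $2L$ of the $s_j$ vanish identically.
\item[(d)] $\Sb=\sum_js_j(\Sb)^2\Ab_j$ for all $\Sb\in\Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ip{\Qb}{\Ab_j}=v_j^*Q(\tb_j)v_j$. For $\Qb\neq0$ the analytic function $(\tb,v)\mapsto v^*Q(\tb)v$ has a nowhere dense zero set in the product of $\T^d$ and the unit sphere. Choosing one pair at a time by generic extension, we obtain a sequence $(\tb_j,v_j)$ that is dense in this product and satisfies (a) and the first half of (b).

We first construct continuous weights by a parametric linear program, as in \cite{WW}. For each finite linearly dependent subfamily of the $\Ab_j$, fix a nontrivial relation $\sum c_j\Ab_j=0$. Choose $\gamma_j\in[j,j+1]$ so that $\sum c_j\gamma_j\ne0$ for all these countably many relations; independent uniform choices work almost surely. Consider
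\begin{equation}\label{eq:LP}
\text{maximize }\ip{\Qb}{\Sb}\quad\text{subject to }\ip{\Qb}{\Ab_j}\le\gamma_j\text{ for all }j .
\end{equation}
By the choice of the $\gamma_j$, the $\Ab_j$ of the constraints active at any point are linearly independent. So at most $L$ constraints are active.

Let $K\subset\Cp$ be compact. The feasible $\Qb$ that satisfy $\ip{\Qb}{\Sb}\ge0$ for some $\Sb\in K$ form a bounded set. Otherwise a normalized limit would give $\Qb\ne0$ and $\Sb\in K$ with $\ip{\Qb}{\Sb}\ge0$ and, by density, $Q\le0$ on $\T^d$, which contradicts $\Sb\in\Cp$. Since $0$ is feasible, \eqref{eq:LP} has maximizers for $\Sb\in K$, and they lie in this bounded set. Since the $\Ab_j$ are bounded and $\gamma_j\to\infty$, only the constraints with $j\le j_0(K)$ matter near it. The optimality conditions of linear programming give
\[
\Sb=\sum_{j\le j_0(K)}w_j\Ab_j,\qquad w_j\ge0,
\]
with $w$ supported on the active set of a maximizer $\Qb$. If $(\tilde\Qb,\tilde w)$ is another such pair, then $\sum\tilde w_j\gamma_j=\ip{\tilde\Qb}{\Sb}=\ip{\Qb}{\Sb}=\sum\tilde w_j\ip{\Qb}{\Ab_j}$. Thus $\tilde w$ is supported on the active set of $\Qb$, and $\tilde w=w$ by independence. The pairs $(\Qb,w)$ stay bounded for $\Sb\in K$, because $\sum w_j=\tr\Sigma_\zero$, and the optimality conditions pass to limits. Hence $w=w(\Sb)$ is continuous on $\Cp$.

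Next choose a continuous $\rho>0$ on $\Cp$ with $\Sb':=\Sb-\rho(\Sb)\sum_{j\le L}\Ab_j\in\Cp$. Put $u_j(\Sb)=w_j(\Sb')+\rho(\Sb)$ for $j\le L$, and $u_j(\Sb)=w_j(\Sb')$ for $j>L$. Then $\Sb=\sum u_j\Ab_j$, the sum is locally finite, and at each point at most $2L$ terms are nonzero. Let $C_0$ bound the coordinates of all $\Ab_j$ in the basis $\Ab_1,\dots,\Ab_L$. For $j>L$ choose a smooth $s_j\ge0$ whose closed support in $\Cp$ lies in $\{u_j>0\}$ and which satisfies $|s_j^2-u_j|\le2^{-j}\rho/C_0$. Such a function is obtained by gluing local constant values of $\sqrt{u_j}$ with a fine partition of unity. The coordinates of $\Sb-\sum_{j>L}s_j^2\Ab_j$ are then smooth and at least $\rho/2$. Define $s_1,\dots,s_L$ as their square roots. This gives (b) and (d). Property (c) follows from local finiteness, since $s_j$ vanishes near every zero of $u_j$.
\end{proof}

\subsection{From lines to resonances}

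For a trigonometric polynomial $R\ge0$ and $\ep>0$, define
\begin{equation}\label{eq:kernel}
k_{R,\ep}:=\frac{c_d\,\ep^{1+d/2}}{(R-\ep)^2+\ep^{2d}},\qquad
c_d:=\frac{(2\pi)^d}{\pi\,2^{d/2-1}|S^{d-1}|},
\end{equation}
where $|S^{d-1}|$ is the area of the unit sphere in $\R^d$. For $d\ge3$ the function $1/R$ is integrable at a nondegenerate zero, which is why \cite{ZFKZ} needs high powers. The kernel \eqref{eq:kernel} concentrates instead on the hypersurface $R=\ep$, and for this a square suffices in every dimension. Lemma~\ref{lem:resonance} gives the precise statement.

By Lemma~\ref{lem:sparse}(c), $\Cp$ is covered by open sets $U_\alpha$ with index sets $J_\alpha$, $|J_\alpha|\le2L$, such that $s_j=0$ on $U_\alpha$ for $j\notin J_\alpha$. Let $\{\varphi_\alpha\}$ be a subordinate, locally finite, smooth partition of unity. Let $R_\alpha$ and $\ell_{\alpha,j}$ be given by Lemma~\ref{lem:R} for $\{\tb_j\}_{j\in J_\alpha}$, and let $H_{\alpha,j}=\nabla^2R_\alpha(\tb_j)$. For $j\notin J_\alpha$ put $\ell_{\alpha,j}=0$ and $H_{\alpha,j}=I$ instead. Define
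\[
R_{\Sb}=\sum_\alpha\varphi_\alpha(\Sb)R_\alpha,\qquad
\ell_{\Sb,j}=\sum_\alpha\varphi_\alpha(\Sb)\ell_{\alpha,j},\qquad
h_j(\Sb)=\Big(\det\sum_\alpha\varphi_\alpha(\Sb)H_{\alpha,j}\Big)^{1/4}.
\]
All three are smooth in $\Sb$. Let $J(\Sb)$ be the intersection of the $J_\alpha$ with $\varphi_\alpha(\Sb)>0$. It contains every $j$ with $s_j(\Sb)>0$. The zeros of $R_{\Sb}$ are the $\tb_j$ with $j\in J(\Sb)$, and for these $j$ and all $j'$,
\begin{equation}\label{eq:glued}
\det\nabla^2R_{\Sb}(\tb_j)=h_j(\Sb)^4>0,\qquad \ell_{\Sb,j'}(\tb_j)=\delta_{jj'}.
\end{equation}
For $x\in\R^L$, with the convention $x_j=0$ for $j>L$, put
\[
b_{\Sb,x}:=\sum_j(1+x_j)\,s_j(\Sb)\,h_j(\Sb)\,\ell_{\Sb,j}\,v_j ,
\]
and
\[
\mathcal G(\Sb,\ep,x):=
\begin{cases}
\Gamma\big(b_{\Sb,x}\,b_{\Sb,x}^*\,k_{R_{\Sb},\ep}\big),&\ep>0,\\[2pt]
\sum_j(1+x_j)^2s_j(\Sb)^2\Ab_j,&\ep=0 .
\end{cases}
\]

\begin{lemma}\label{lem:G}
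The map $\mathcal G$ is smooth for $\ep>0$. Both $\mathcal G$ and $\partial_x\mathcal G$ are continuous on $\Cp\times[0,\infty)\times\R^L$.
\end{lemma}

\begin{proof}
Smoothness for $\ep>0$ and continuity within $\{\ep=0\}$ are clear. Let $(\Sb_t,\ep_t,x_t)\to(\Sb,0,x)$ with $\ep_t>0$. Then $b_{\Sb_t,x_t}\to b_{\Sb,x}$ uniformly. By Lemma~\ref{lem:resonance}, the kernels $k_{R_{\Sb_t},\ep_t}$ have bounded mass and concentrate at the points $\tb_j$, $j\in J(\Sb)$. At such a point $b_{\Sb,x}(\tb_j)=(1+x_j)s_jh_jv_j$ by \eqref{eq:glued}.

If $s_j(\Sb)=0$, the point therefore contributes nothing in the limit. If $s_j(\Sb)>0$, then $s_j(\Sb_t)>0$ and hence $R_{\Sb_t}(\tb_j)=0$ for large $t$. The mass near $\tb_j$ then tends to $h_j^{-2}$, by Lemma~\ref{lem:resonance} and \eqref{eq:glued}, and the contribution is $(1+x_j)^2s_j^2\Ab_j$. So $\mathcal G$ is continuous. It is a polynomial of degree at most two in $x$, so its coefficients and its $x$-derivative are continuous too.
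\end{proof}

\subsection{Exact matching}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Let $g(\Sb,\ep,x)\in\R^L$ be the coordinate vector of $\mathcal G(\Sb,\ep,x)-\Sb$ in the basis $\{2s_j(\Sb)^2\Ab_j\}_{j\le L}$. By Lemma~\ref{lem:sparse}(d),
\[
x-g(\Sb,0,x)=-\tfrac12(x_1^2,\dots,x_L^2).
\]
On the cube $\|x\|_\infty\le\frac14$, this map is bounded by $\frac1{32}$ and its derivative has norm at most $\frac14$. By Lemma~\ref{lem:G}, each point of $\Cp$ has a neighborhood and a threshold $\ep_0>0$ with the following property. For $\Sb$ in the neighborhood and $\ep\le\ep_0$, the map $x\mapsto x-g(\Sb,\ep,x)$ sends the cube into its interior, and its derivative has norm at most $\frac12$.

Gluing the thresholds by a partition of unity gives a smooth $\ep(\Sb)>0$ for which this holds at every $\Sb$. The contraction has a unique fixed point $x(\Sb)$, which is smooth by the implicit function theorem, and $\mathcal G(\Sb,\ep(\Sb),x(\Sb))=\Sb$. With $\ep=\ep(\Sb)$, set
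\[
a=(c_d\,\ep^{1+d/2})^{-1/2}\,\zb^{\Db}\,(R_{\Sb}-\ep+i\ep^d),\qquad b=b_{\Sb,x(\Sb)} .
\]
These are polynomials of the required degrees, and $|a|^{-2}=k_{R_{\Sb},\ep}$ on $\T^d$. This proves the theorem with $\sigma\equiv0$. For the coercive version, choose a smooth $\sigma>0$ with $\Sb-\sigma(\Sb)\Gamma(I)\in\Cp$, and apply the above to these data.
\end{proof}

The theorem also removes the singular measure from the optimization problems of \cite{ZFKZ} at a small cost. With a white prior, these problems maximize
\[
\mathcal H_1(\Phi)=\int\log\det\Phi\,\dd\mu\qquad\text{or}\qquad
\mathcal H_\nu(\Phi)=\int\tr\Phi^{1-1/\nu}\dd\mu\quad(\nu=2,3,\dots)
\]
over all solutions $\Phi\,\dd\mu+\dd M_{\rm s}$, where $M_{\rm s}$ is singular. By \cite[Sections 5 and 7]{ZFKZ}, the maximum is attained with $\Phi=Q^{-\nu}$ for some $\Qb\in\V$ such that $Q\ge0$ and $\det Q\not\equiv0$.

\begin{corollary}
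Let $d\ge2$, $\nu\ge1$, and $\Sb\in\Cp$. There are coercive rational solutions of degree at most $2\nu mn+21m^{2/d}n$ for which $\mathcal H_\nu$ is arbitrarily close to its maximum.
\end{corollary}

\begin{proof}
For $t>0$ put $\Psi_t=(Q+tI)^{-\nu}$, which has degree at most $2\nu mn$. As $Q^{-\nu}-\Psi_t>0$ almost everywhere, $\Sb-\Gamma(\Psi_t)\in\Cp$. Theorem~\ref{thm:estimator} gives a solution $\Phi_t=\Psi_t+bb^*/|a|^2$ of the stated degree. Finally $\mathcal H_\nu(\Phi_t)\ge\mathcal H_\nu(\Psi_t)\to\mathcal H_\nu(Q^{-\nu})$ as $t\to0$, by monotone convergence.
\end{proof}

For $d\ge3$ and $m\to\infty$, the maximum entropy is thus approached by exact solutions of degree $(1+o(1))\,2mn$.

\begin{remark}
If the $\Sigma_\kb$ are real and $\Phi$ is a rational solution, then $\frac12\big(\Phi(\zb)+\Phi(\zb^{-1})^{\top}\big)$ is a solution which is the spectrum of a real field. Its degree is at most $2\deg\Phi$.
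\end{remark}

\section{A rigidity condition and the lower bounds}\label{sec:lower}

Say that $\Sb^\circ\in\V$ \emph{forces} a finite set $X\subset\T^d$ if $\Sb^\circ$ has a solution and, for every solution $M$, the entry $M_{11}$ has an atom at each point of $X$. Every open neighborhood of such a $\Sb^\circ$ meets $\Cp$ in a nonempty open set, because $\Sb^\circ+t\,\Gamma(I)\in\Cp$ for $t>0$.

\begin{lemma}\label{lem:force}
Suppose that $\Sb^\circ$ forces $X$, and that no nonzero nonnegative trigonometric polynomial of degrees at most $N_1,\dots,N_d$ vanishes on $X$. Then no data in some neighborhood of $\Sb^\circ$ have a rational solution with $\deg_l\Phi_{11}\le2N_l+1$ for all $l$.
\end{lemma}

\begin{proof}
Write $\Phi_{11}=p/q$ with coprime Laurent polynomials, so that $q$ has no zeros on $\T^d$. Since $\Phi_{11}$ is real there, $q^*=c\,\zb^\kb q$ with $|c|=1$. Comparing winding numbers shows that $\kb\in2\Z^d$. After multiplying $p$ and $q$ by $\pm c^{1/2}\zb^{\kb/2}$, we may assume that $q>0$ and $p\ge0$ on $\T^d$. The larger of their trigonometric degrees in $\theta_l$ is then $\frac12\deg_l\Phi_{11}$, and hence at most $N_l$.

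Suppose that such densities $\Phi_t$ satisfy $\Gamma(\Phi_t)\to\Sb^\circ$. Normalize $\max q_t=1$. Then $\int p_t\,\dd\mu\le\int(\Phi_t)_{11}\dd\mu$ is bounded. Along a subsequence, $q_t\to q\ne0$ and $p_t\to p$ uniformly, and $\Phi_t\,\dd\mu$ converges weak* to a solution $M$ for $\Sb^\circ$. Hence $q\,\dd M_{11}=p\,\dd\mu$. The right side has no atoms, so $q\ge0$ vanishes on $X$, a contradiction.
\end{proof}

Let $X_N=\{\zb:z_1^N=\dots=z_d^N=1\}$. A trigonometric polynomial of degree less than $N$ in each variable has the same mean over $X_N$ as over $\T^d$. Lemma~\ref{lem:force} therefore gives:
\begin{equation}\label{eq:grid}
\text{if $\Sb^\circ$ forces $X_N$, then all rational solutions for nearby data have $\deg\Phi_{11}\ge2N$.}
\end{equation}

\subsection{Arbitrary dimension}

The data can force the $m$ channels to be shifted copies of one scalar field. The cross-covariances then prescribe that field's covariances at about $m^2n^d$ lags.

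\begin{lemma}\label{lem:coarray}
Let $S\subset\Z^d$ be connected by unit steps, with $|S|\le m$ and $S-S\supset\{1-r,\dots,r-1\}^d$. Put $N=rn$. Then every nonempty $(N,\dots,N)$-interpolating set $X$ is forced by some $\Sb^\circ$.
\end{lemma}

\begin{proof}
Label the first $|S|$ channels by $S$. Let $v(\zb)=(\zb^{n\pb})_{\pb\in S}$, padded with zeros. Let $\lambda$ be the counting measure on $X$, and put $\Sb^\circ=\Gamma(vv^*\dd\lambda)$. Write an arbitrary solution as $\dd M=M'\,\dd\omega$, with a scalar measure $\omega$ and $M'\ge0$.

For neighbors $\pb,\qb\in S$, consider the row $f=e_\qb^\top-\zb^{n(\qb-\pb)}e_\pb^\top$. The polynomial $f^*f$ is supported in $\Lambda$, and $fv=0$. Hence $\int fM'f^*\dd\omega=0$, so $fM'=0$ almost everywhere. Since $S$ is connected and $M'$ is Hermitian, it follows that
\[
\dd M_{\pb\qb}=\zb^{n(\pb-\qb)}\,\dd M_{11}\qquad\text{for all }\pb,\qb\in S .
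\]
Thus $M_{11}$ and $\lambda$ have the same Fourier coefficients on $n(S-S)+\Lambda\supset\{-N,\dots,N\}^d$. Integrating the polynomial $R$ of Lemma~\ref{lem:R} shows that $M_{11}$ is carried by $X$. Integrating the $\ell_j$ then gives $M_{11}=\lambda$.
\end{proof}

Let $d\ge2$. If $m<4$, take $r=1$ and $S=\{\zero\}$. Otherwise let $r$ be the largest integer with $4(2r-1)^{d/2}\le m$. Take $S_1,S_2$ from Lemma~\ref{lem:rooted} with $h=2r-1$, put $\mathbf c=(r-1,\dots,r-1)$, and let $S=S_1\cup(\mathbf c-S_2)$. The two pieces are connected, and they meet because $\mathbf c\in S_1+S_2$. Moreover $S-S\supset S_1+S_2-\mathbf c$. So in both cases Lemma~\ref{lem:coarray} applies, and $m<4(2r+1)^{d/2}\le4(3r)^{d/2}$. Hence
\begin{equation}\label{eq:N}
N=rn>\tfrac13(m/4)^{2/d}\,n .
\end{equation}
The grid $X_N$ is $(N,\dots,N)$-interpolating, and $\frac23\cdot4^{-2/3}>\frac14$. So \eqref{eq:grid} proves the lower bound in \eqref{eq:main} for $d\ge3$.

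Theorem~\ref{thm:estimator} allows degree to be traded between the directions, provided that the product is kept. This trade-off is also optimal, up to an absolute factor per direction.

\begin{proposition}
Let $d\ge2$. On a nonempty open subset of $\Cp$, every rational solution satisfies
\[
\prod_{l=1}^d(\deg_l\Phi+1)>\frac{m^2}{16}\Big(\frac n3\Big)^d\ge\frac{L}{16\cdot9^d}.
\]
\end{proposition}

\begin{proof}
By generic extension, choose a set $X$ of $N^d$ points whose first $D_1\cdots D_d$ points are $\Db$-interpolating, for each of the finitely many $\Db$ with $D_1\cdots D_d\le N^d$. By Lemma~\ref{lem:coarray}, $X$ is forced. If $\prod_l(2N_l+1)\le N^d$, then no nonzero trigonometric polynomial of degrees at most $N_l$ vanishes on $X$. Apply Lemma~\ref{lem:force} to each such $(N_l)$ and intersect the neighborhoods. There $\prod_l(\deg_l\Phi+1)>N^d$, and \eqref{eq:N} gives the claim.
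\end{proof}

\subsection{Dimensions one and two}

For $d\le2$, Lemma~\ref{lem:ME} gives a coercive solution $Q^{-1}$, and $\deg Q^{-1}=\deg Q\le2mn$. For $d=1$, Lemma~\ref{lem:coarray} with $S=\{0,\dots,m-1\}$ and $r=m$ shows that $X_{mn}$ is forced. By \eqref{eq:grid}, the next statement therefore completes the proof of Theorem~\ref{thm:degree}.

\begin{proposition}
For $d=2$, the grid $X_{mn}$ is forced by some $\Sb^\circ$.
\end{proposition}

\begin{proof}
Let $\zeta=e^{2\pi i/m}$. Index the coordinates by $j=0,\dots,m-1$ modulo $m$, and define $Ue_j=\zeta^je_j$ and $Ve_j=e_{j+1}$, so that $UV=\zeta VU$. For a small $\kappa>0$ put $c=(1+\kappa^m)^{1/m}$ and
\[
B(\zb)=cI-z_1^nU-\kappa z_2^nV,\qquad\text{so that}\qquad \det B(\zb)=(1-z_1^{mn})+\kappa^m(1-z_2^{mn}).
\]
Taking real parts shows that on $\T^2$ the determinant vanishes exactly on $X_{mn}$. The kernel of $B(1,1)$ is spanned by the vector $v$ with entries
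\[
v_j=\kappa^j\Big/\prod_{k=1}^j(c-\zeta^k),\qquad 0\le j<m .
\]
If $z_1^n=\zeta^\alpha$ and $z_2^n=\zeta^\beta$, the unitary $T_\zb=U^\beta V^{-\alpha}$ satisfies $T_\zb UT_\zb^*=z_1^nU$ and $T_\zb VT_\zb^*=z_2^nV$. So the kernel of $B(\zb)$ is spanned by $T_\zb v$, all of whose entries are nonzero.

Consider the measures $\sum_{\zb\in X_{mn}}w_\zb\,T_\zb vv^*T_\zb^*\,\delta_\zb$, and let $\Sb^\circ$ be the covariances of the one with $w\equiv1$. Since $B^*B$ is supported in $\Lambda$, every solution $M$ for $\Sb^\circ$ satisfies $\tr\int B^*B\,\dd M=0$. It is therefore of the above form for some $w\ge0$. For all integers $p,q$ and all $\kb\in\Lambda$,
\begin{equation}\label{eq:weyl}
\tr(U^pV^q\Sigma^\circ_\kb)=(v^*U^pV^qv)\sum_{\zb\in X_{mn}}w_\zb\,z_1^{k_1-np}z_2^{k_2-nq}.
\end{equation}
As $\kappa\to0$, the entry $v_j$ has exact order $\kappa^j$. For $0\le q<m$ we have $v^*U^pV^qv=\sum_j\zeta^{p(j+q)}\bar v_{j+q}v_j$. The terms with $j<m-q$ have orders $\kappa^q,\kappa^{q+2},\dots$, and the others have orders $\kappa^{m-q},\kappa^{m-q+2},\dots$. A single term dominates unless $q=m/2$. So for small $\kappa$, the first factor on the right of \eqref{eq:weyl} is nonzero whenever $q\not\equiv m/2\pmod m$.

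Every integer lies within distance $n$ of $nq$ for two consecutive integers $q$, and at least one of them is not congruent to $m/2$. Hence \eqref{eq:weyl} determines all Fourier coefficients of $w$, and $w\equiv1$.
\end{proof}

\section{Concerning the state dimension}\label{sec:state}

To obtain few states we use a different solution, in which a matrix polynomial resonates just above the bottom of its spectrum.

\begin{proposition}\label{prop:SAR}
For every $\Sb\in\Cp$ there is an $m\times m$ Laurent polynomial $A$, supported in $\Lambda$ and invertible on $\T^d$, with $\Gamma(A^{-1}A^{-*})=\Sb$.
\end{proposition}

\begin{proof}
Scale so that $\tr\Sigma_\zero=1$. Let $\mathcal B$ be the closed unit ball of $\V_0=\{\Qb\in\V:\tr Q_\zero=0\}$. Let $\lambda(\Qb)$ be the minimum over $\T^d$ of the least eigenvalue of $Q$. For $\Qb\in\partial\mathcal B$, the polynomial $Q-\lambda(\Qb)I$ is nonnegative and nonzero. By compactness, $\ip{\Qb}{\Sb}-\lambda(\Qb)\ge\gamma$ on $\partial\mathcal B$ for some $\gamma>0$. Fix $\ep>0$ with $(1+2\sqrt m)\ep<\gamma$. For $\Qb\in\mathcal B$ and $\eta>0$ put
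\[
P=Q-(\lambda(\Qb)+\ep)I,\qquad
\mathcal Z=\int\tr(P^2+\eta^2I)^{-1}\dd\mu,\qquad
\Phi_\Qb=\mathcal Z^{-1}(P^2+\eta^2I)^{-1}.
\]

The least eigenvalue $f$ of $P$ is Lipschitz on $\T^d$, with minimum $-\ep$. If $f\le0$ everywhere, then $\int f^{-2}\dd\mu\ge\ep^{-2}$. Otherwise $f$ is negative on a ball and positive on a translate of it. Then $f$ has a zero on each of the parallel segments joining the two balls, and $\int f^{-2}\dd\mu=\infty$ by the Lipschitz bound and Fubini's theorem. So the open sets $\{\Qb:\mathcal Z>\frac14\ep^{-2}\}$, which increase as $\eta\downarrow0$, cover $\mathcal B$. Fix $\eta$ such that one of them contains $\mathcal B$.

By the Cauchy--Schwarz inequality,
\[
\int\tr(P\Phi_\Qb)\,\dd\mu\le\Big(\int\tr(P^2\Phi_\Qb)\,\dd\mu\Big)^{1/2}\le\sqrt{m/\mathcal Z}<2\sqrt m\,\ep .
\]
Hence $\ip{\Qb}{\Gamma(\Phi_\Qb)}-\lambda(\Qb)<\gamma$. The continuous map $\Qb\mapsto\Sb-\Gamma(\Phi_\Qb)$ from $\mathcal B$ to $\V_0$ thus has positive inner product with $\Qb$ on $\partial\mathcal B$. By Brouwer's theorem it has a zero. At that zero take $A=\sqrt{\mathcal Z}\,(P+i\eta I)$.
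\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Multiply $A$ by a monomial so that its exponents lie in $\{0,\dots,2n\}^d$. This does not change $A^{-1}A^{-*}$. Following \cite[Section 5]{BDDHP}, take $S_1,S_2$ from Lemma~\ref{lem:rooted} with $h=2n+1$, and write
\[
A(\zb)=\sum_{\pb\in S_1}\sum_{\qb\in S_2}A_{\qb\pb}\,\zb^{\pb+\qb}.
\]
In each of the two sets, fix for every nonzero element $\pb$ a parent $\pb'$, obtained by lowering the coordinate $l(\pb)$ by one. Introduce unknown $m$-vectors $y$, $\xi_\pb$ for $\pb\in S_1\setminus\{\zero\}$, and $\chi_\qb$ for $\qb\in S_2\setminus\{\zero\}$. Abbreviate $\hat\xi_\pb=z_{l(\pb)}\xi_\pb$ and $\hat\xi_\zero=y$, and let $\chi_\zero$ denote the input. Impose
\[
\xi_\pb=\hat\xi_{\pb'}\quad(\pb\in S_1\setminus\{\zero\}),\qquad
\chi_\qb=\sum_{\pb\in S_1}A_{\qb\pb}\,\hat\xi_\pb+\sum_{\mathbf r\in S_2:\,\mathbf r'=\qb}z_{l(\mathbf r)}\chi_{\mathbf r}\quad(\qb\in S_2).
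\]
This is a square linear system in which each unknown is multiplied by at most one of the variables. Its matrix therefore has the form $EZ(\zb)-F$. Elimination gives $\hat\xi_\pb=\zb^\pb y$, expresses each $\chi_\qb$ in terms of $y$, and ends with $\chi_\zero=A(\zb)y$. So the matrix is invertible on $\T^d$, and the output $y$ has transfer function $A^{-1}$. The dimension is $m(|S_1|+|S_2|-1)\le4m(2n+1)^{d/2}=4\sqrt L$.

Conversely, fix $s_1,\dots,s_d$ in \eqref{eq:roesser}. The covariances $\Gamma(WW^*)$ are a smooth function of $E$, $F$, $C$, and the Hermitian matrix $\binom GH\binom GH^*$. This function is defined on an open subset of a real space of dimension
\[
4s^2+2ms+(s+m)^2=5s^2+4ms+m^2 .
\]
Since $d\ge2$, we have $m\le\frac13\sqrt L$. For $s\le\frac14\sqrt L$ the dimension is thus at most $(\frac5{16}+\frac13+\frac19)L<L$, and the image has measure zero. There are only finitely many choices of $s_1,\dots,s_d$.
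\end{proof}

\section{Conclusions}\label{sec:conclusions}

For $d\ge2$, M$^2$ rational covariance extension has worst-case McMillan degree of order $m^{2/d}n$ and state dimension of order $m(2n+1)^{d/2}$, with constants independent of $m$, $n$, and $d$. The growth of the degree with $md$ in the $\tau$-divergence approach is therefore a feature of that method. It is not required by the moment problem, even if the solution has to depend smoothly on the data.

Several questions remain. The exact constants for $d\ge3$ are unknown. The two optimal orders are attained by different solutions, and we do not know whether one solution can attain both. Finally, our estimator is a smooth selection rather than the optimum of a divergence, and it has sharp resonances. We have not studied its numerical conditioning.

\appendix
\section{Ancillary results}

The first result describes the kernel \eqref{eq:kernel}.

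\begin{lemma}\label{lem:resonance}
Let $d\ge2$. Let $R_t\to R$ be nonnegative trigonometric polynomials of bounded degree, and suppose that $R$ has positive definite Hessian at each of its zeros. Let $\ep_t\to0$ be positive, and put $k_t=k_{R_t,\ep_t}$. Then $k_t\to0$ uniformly outside any neighborhood of the zeros of $R$, and $\int k_t\,\dd\mu$ is bounded. If $R_t(\tb_0)=0$ for all large $t$, then the mass of $k_t\,\dd\mu$ in a small fixed neighborhood of $\tb_0$ tends to $(\det\nabla^2R(\tb_0))^{-1/2}$.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:kernel}. Let $\tb_0$ be one of the finitely many zeros of $R$. Apply the Morse lemma with the coefficients of the polynomial as parameters. For large $t$ it gives coordinates $u$ on a fixed ball $\frac12\|u\|^2<E_0$, covering a fixed neighborhood of $\tb_0$, in which $R_t=e_t+\frac12\|u\|^2$. Here $e_t\ge0$. The Jacobians $|\det\partial\tb/\partial u|$ converge uniformly to a bounded continuous function, whose value at $0$ is $(\det\nabla^2R(\tb_0))^{-1/2}$. Let $\mathcal J_t(E)$ be their mean over the sphere $\frac12\|u\|^2=E$. In polar coordinates, with $\ep=\ep_t$, the mass in the chart equals
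\[
\int_0^{E_0}\Big(\frac E\ep\Big)^{d/2-1}\mathcal J_t(E)\;\frac1\pi\,\frac{\ep^d}{(E+e_t-\ep)^2+\ep^{2d}}\,\dd E .
\]
For $E\ge2\ep$ we have $E+e_t-\ep\ge E/2$. Since $E^{d/2-1}$ is bounded, this range contributes $O\big(\ep^{1+d/2}\int_{2\ep}^\infty E^{-2}\dd E\big)=O(\ep^{d/2})$. For $E\le2\ep$ the first two factors are bounded, and the rest is a Cauchy probability density. So the mass is bounded. If $R_t(\tb_0)=0$, then $e_t=0$. In the variable $E/\ep$, the Cauchy density is then centered at $1$ and has width $\ep^{d-1}\to0$, which gives the stated limit.
\end{proof}

Call a finite set $S\subset\Z_{\ge0}^d$ \emph{rooted} if it contains $\zero$ and every other element can be lowered by one in some coordinate without leaving $S$. The next lemma is a version for cubes of the splitting used in \cite{BDDHP}.

\begin{lemma}\label{lem:rooted}
For $d\ge2$ and $h\ge1$ there are rooted sets $S_1,S_2$ with $S_1+S_2\supset\{0,\dots,h-1\}^d$ and $|S_1|+|S_2|\le4h^{d/2}$.
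\end{lemma}

\begin{proof}
Let $K=\{0,\dots,h-1\}$. If $d=2e$, take $K^e\times\{0\}^e$ and $\{0\}^e\times K^e$. If $d=2e+1$, put $u=\lceil\sqrt h\,\rceil$ and
\[
S_1=K^e\times\{0\}^e\times\{0,\dots,u-1\},\qquad
S_2=\big(\{0\}^e\times K^e\times(K\cap u\Z)\big)\cup\big(\{0\}^{2e}\times K\big).
\]
These sets are rooted and their sum contains $K^d$. Their total size is at most $h^e(u+\lceil h/u\rceil)+h$. Now $u+\lceil h/u\rceil\le3\sqrt h$: this is checked directly for $h\le3$, and follows from $2\sqrt h+2\le3\sqrt h$ for $h\ge4$. Finally $h\le h^{d/2}$.
\end{proof}

The last result is classical \cite{LM82,G06}. We include the short argument for matrices.

\begin{lemma}\label{lem:ME}
If $d\le2$, every $\Sb\in\Cp$ has a solution $Q^{-1}$ with $\Qb\in\V$ and $Q>0$ on $\T^d$.
\end{lemma}

\begin{proof}
On the cone $\{Q\ge0\}$, the function $\ip{\Qb}{\Sb}-\int\log\det Q\,\dd\mu$ is lower semicontinuous by Fatou's lemma. It tends to infinity with $\|\Qb\|$, because the first term grows linearly there. Let $Q$ be a minimizer. Comparing it with $Q+tI$ and letting $t\downarrow0$ gives $\int\tr Q^{-1}\dd\mu\le\tr\Sigma_\zero$, again by Fatou's lemma. If $Q(\tb_0)v=0$ for a unit vector $v$, then $v^*Q(\tb)v=O(\|\tb-\tb_0\|^2)$, and $\tr Q^{-1}\ge1/(v^*Qv)$ is not integrable for $d\le2$. So $Q>0$ on $\T^d$, and stationarity gives $\Gamma(Q^{-1})=\Sb$.
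\end{proof}

\end{document}
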